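# Causal clustering without rounding: relaxations as experiments and as minimax risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal clustering designs a network experiment by solving a semidefinite program and rounding the solution to a partition. This paper asks what the program's value means before rounding. We show that, when the nonnegativity constraint is kept, the solution can be run directly as an experiment. Its worst-case bias is exactly the relaxed bias, and under small spillovers its variance is at most about $\pi/2$ times the relaxed variance. The best possible rounding can increase the mean-squared error by a factor of order $(n/\xi)^{2/5}$, where $n$ is the number of units and $\xi$ is the weight on variance, and this order is sharp. Finally, we show that convex relaxations of the clustering problem are minimax risks. Up to absolute constants, each gives the smallest error of any design and estimator in a corresponding model of spillovers beyond direct neighbors.

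## 1 Introduction

A researcher who randomizes clusters of a network faces a trade-off. Small clusters leave many links exposed to the opposite treatment, and large clusters leave few independent draws. Viviano et al. (2023) turn this trade-off into an optimization problem. They show that the worst-case mean-squared error (MSE) of the difference in means is approximately a squared cut plus a penalty on cluster sizes. Their algorithm relaxes this objective to a semidefinite program (SDP) and rounds the solution to a partition. It reports the ratio $\Gamma_n$ of the rounded value to the relaxed value as a certificate.

In that procedure the relaxed value is only a lower bound. If $\Gamma_n$ is large, the researcher cannot tell whether she has lost precision or whether the bound is out of reach. We ask whether some experiment attains the relaxed value, how far the best partition can be from it, and whether any experiment can do better.

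Our first result is that the relaxed solution is itself an experiment. We draw a Gaussian vector whose covariance is the SDP solution, treat the units with positive draws, and weight each outcome by its draw. Under the assumptions of Viviano et al., the worst-case MSE is at most about $\pi/2$ times that of the best clustering. This holds on every network, and no partition has to be found.

Our second result is the exact order of the price of rounding. The best clustering is always within a factor $C(n/\xi)^{2/5}$ of the relaxed value, and some networks of degree three attain this order. On those networks the relaxed experiment has MSE of order at most $n^{-4/5}$ for fixed $\xi$. The difference in means has MSE of order at least $n^{-2/5}$ under every design.

Our third result concerns all designs and all estimators. We attach a model of non-local spillovers to each member of a family of convex relaxations. We prove that the value of the relaxation is the minimax risk of that model, up to absolute constants and with no condition on the network. The primal solution gives the experiment, and the dual solution gives the least favorable pattern of spillovers. When spillovers decay as in the linear-in-means model, the original SDP gives the minimax risk up to logarithms. Viviano et al. list design under such non-local interference as an open problem.

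### 1.1 Related literature

**Correlated designs under interference.** Chen et al. (2023) and Thiyageswaran et al. (2026) optimize the covariance of the assignments, with Gaussian signs as a sampling device (Goemans and Williamson, 1995). Both keep the unweighted estimator, which Theorem 4.1 shows to be polynomially worse than the relaxed value on some networks. Borusyak et al. (2026) choose a design and an instrument jointly for recentered instrumental-variable estimation. The identity behind our weights is due to Bussgang (1952), and the constant $\pi/2$ arises as in Rietz (1974). We use the identity to control the bias over a nonlinear class of spillovers.

**Minimax theory under interference.** Leung (2022) and Faridani and Niehaus (2022) derive rates for spatial experiments with decaying spillovers. Kandiros et al. (2026) and Karwa and Airoldi (2026) bound minimax risks when the interference structure is known. We allow that structure to be unknown, and our upper and lower bounds agree up to constants on every network. Algorithm 2 adapts the conflict graph design of Kandiros et al. (2024). The lower bound uses the van Trees argument (Gill and Levit, 1995).

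**Relaxations of graph partitioning.** Known guarantees for related objectives lose a factor of order $\log n$ (Veldt et al., 2018), or $\sqrt{\log n\log K}$ with $K$ parts (Krauthgamer et al., 2009). Our relaxations are versions of the spreading metrics of Even et al. (1999). Their duals are embedded graphs, as in Leighton and Rao (1999) and Arora et al. (2009). Our rounding modifies the random partition of Calinescu et al. (2005), as analyzed by Fakcharoenphol et al. (2004). The proof of Theorem 5.3 combines ideas from the random-walk argument of Arora et al. (2015) and the entropy method of Benjamini et al. (2015).

## 2 Setup

There are $n\ge3$ units and an observed symmetric adjacency matrix $A$. Let $L_{ij}=A_{ij}/\max\{1,\sum_kA_{ik}\}$, and let $\mathcal N_{\max}\ge1$ bound the degrees. Unit $i$ has fixed potential outcomes $\mu_i:\{0,1\}^n\to[-\psi,\psi]$. Any known range can be centered in this way. The estimand is the global average treatment effect
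$$
\tau=\frac1n\sum_i\big[\mu_i(\mathbf 1)-\mu_i(\mathbf 0)\big].
$$
Fix a spillover size $\phi\in(0,2\psi]$, and set $\bar\psi=4\psi^2$ and $\xi=\bar\psi/\phi^2\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Potential outcomes and spillover effects

**Assumption 1** (Spillovers bounded by a kernel). For a nonnegative matrix $M$, all units $i$ and all $\mathbf d\in\{0,1\}^n$,
$$
|\mu_i(\mathbf d)-\mu_i(d_i\mathbf 1)|\le\phi\sum_jM_{ij}1\{d_j\ne d_i\}.
$$

Write $\mathcal M(M)$ for the class of such potential outcomes. The class studied by Viviano et al., which we call $\mathcal M_1$, consists of the members of $\mathcal M(L)$ in which each outcome depends only on own and neighbors' treatments.

To let spillovers reach further, we allow any kernel that is no more dispersed than $L$. Dispersion is measured with a family of dissimilarities.

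**Assumption 2** (Dissimilarities). $\mathcal D$ is a convex cone of symmetric nonnegative matrices with zero diagonal. It contains the cut matrices $(|x_i-x_j|)_{ij}$ for $x\in\{0,1\}^n$. Each $\delta\in\mathcal D$ satisfies $\delta_{ik}\le2(\delta_{ij}+\delta_{jk})$.

Call $M$ *admissible* for $\mathcal D$ if
$$
\sum_{i,j}M_{ij}\delta_{ij}\le\sum_{i,j}L_{ij}\delta_{ij}\qquad\text{for all }\delta\in\mathcal D .
$$
Let $\mathcal M(\mathcal D)$ be the union of $\mathcal M(M)$ over admissible $M$. It contains $\mathcal M_1$. The researcher does not know $M$.

**Example 2.1** (Cuts). If $\mathcal D$ is generated by the cut matrices, $M$ is admissible when it puts no more weight than $L$ across any division of the population into two groups. ∎

**Example 2.2** (Transfers along paths). Let $\mathcal D$ be the cone of all pseudometrics. Suppose the amounts $M_{ij}$ can be sent along paths, with link $\{i,j\}$ carrying at most $L_{ij}+L_{ji}$ in total. Then $M$ is admissible by the triangle inequality. ∎

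**Example 2.3** (Homophily). Let $\mathcal D_{\rm sq}$ be the cone of squared Euclidean distances. Then $M$ is admissible exactly when $\sum M_{ij}(x_i-x_j)^2\le\sum L_{ij}(x_i-x_j)^2$ for all $x\in\mathbb R^n$. Any trait that varies little across observed links then varies little across the true channels of interference. ∎

**Example 2.4** (Endogenous peer effects). Let $\Lambda$ be the symmetric Laplacian with $x^\top\Lambda x=\frac12\sum L_{ij}(x_i-x_j)^2$. For $T>0$ set
$$
G_T=(I+T\Lambda)^{-1},\qquad \mathcal M_{\rm diff}=\bigcup_{T>0}\mathcal M(G_T/T).
$$
The matrix $G_T$ is symmetric and stochastic. The Laplacian of $G_T/T$ is $\Lambda G_T\preceq\Lambda$, so $\mathcal M_{\rm diff}\subseteq\mathcal M(\mathcal D_{\rm sq})$.

On a regular network, consider the linear-in-means model $Y=\gamma_0\mathbf d+\gamma_1L\mathbf d+\gamma LY+\nu$ with $\gamma\in(0,1)$ (Bramoullé et al., 2009). With $T=\gamma/(1-\gamma)$, the effect of $d_j$ on $Y_i$ for $j\ne i$ is
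$$
\frac{\gamma_1+\gamma_0\gamma}{(1-\gamma)^2}\cdot\frac{G_T(i,j)}T .
$$
The model therefore lies in $\mathcal M_{\rm diff}$ whenever outcomes are in $[-\psi,\psi]$ and $|\gamma_1+\gamma_0\gamma|\le\phi(1-\gamma)^2$. ∎

### 2.2 Experimental design and estimation

An *experiment* draws a random seed, uses it to choose an assignment $\mathbf D$, and observes $Y_i=\mu_i(\mathbf D)$. It reports any measurable function $\hat\tau$ of the seed and the outcomes. The minimax risk of a class $\mathcal M$ is
$$
\mathcal R(\mathcal M)=\inf_{\text{experiments}}\ \sup_{\mu\in\mathcal M}\mathbb E(\hat\tau-\tau)^2 .
$$
Write $s_i=2D_i-1$. A *cluster experiment* assigns the clusters of a partition by independent fair coins and reports the difference in means $\frac2n\sum_is_iY_i$.

For a dissimilarity $\delta$ define
$$
v(\delta)=\frac1{n^2}\sum_{i,j}(1-\delta_{ij})_+,\qquad b(\delta)=\frac1n\sum_{i,j}L_{ij}\delta_{ij},\qquad R(\delta)=\xi v(\delta)+b(\delta)^2 .
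$$
We minimize $R$ over three sets.

- **Clusterings.** Let $\delta_{ij}$ indicate that $i$ and $j$ are in different clusters. Then $R$ is the causal clustering objective. Call its minimum $R^{\rm cl}$.
- **The SDP.** Let $\mathcal X$ be the set of positive semidefinite matrices with unit diagonal and nonnegative entries. For $X\in\mathcal X$, write $v(X),b(X),R(X)$ for the values at $\delta_{ij}=1-X_{ij}$. Call the minimum $R^{\rm sdp}$.
- **A cone.** Let $R^{\mathcal D}=\inf_{\delta\in\mathcal D}R(\delta)$, and write $R^{\rm sq}$ when $\mathcal D=\mathcal D_{\rm sq}$.

Thus $R^{\rm sq}\le R^{\rm sdp}\le R^{\rm cl}$. The value $R^{\rm sdp}$ is that of the program of Viviano et al. with its optional constraints, minimized over the number of clusters $K\in\{1,\dots,n\}$. Their bounds on $\mathbf 1^\top X\mathbf 1$ then impose no restriction, provided the balance parameter is at least two.

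**Remark 1** (The larger classes do not penalize cluster experiments). Over $\mathcal M(\mathcal D)$, a cluster experiment has worst-case MSE between $\frac12\phi^2R$ and $5\phi^2R$. Its error is a sum of independent terms with variance at most $\bar\psi v$, plus a spillover term of size at most $2\phi b$. Conversely, variance $\bar\psi v$ and bias $\phi b$ are each attained in $\mathcal M_1$. ∎

## 3 Bias, variance and MSE of a relaxed solution

**Algorithm 1** (Relaxed experiment). Given $X\in\mathcal X$:

1. Draw $Z\sim N(0,X)$.
2. Set $D_i=1\{Z_i>0\}$.
3. Report $\hat\tau_X=\dfrac{\sqrt{2\pi}}n\sum_iZ_iY_i$.

**Theorem 3.1** (The relaxed value is attainable). *For every network and every $X\in\mathcal X$:*

*(i) The worst-case absolute bias of $\hat\tau_X$ equals $\phi\,b(X)$, both over $\mathcal M_1$ and over $\mathcal M(\mathcal D_{\rm sq})$.*

*(ii) For $\mu\in\mathcal M_1$,*
$$
\operatorname{Var}(\hat\tau_X)\le\frac\pi2\,\bar\psi\,v(X)\Big(1+\frac{C\phi\,\mathcal N_{\max}}\psi\Big)^2 .
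$$

*(iii) For $\mu\in\mathcal M(\mathcal D_{\rm sq})$, with no condition on the degrees, $\mathbb E(\hat\tau_X-\tau)^2\le C\phi^2R(X)$.*

See Appendix A.2 for the proof. The local asymptotics of Viviano et al. imply $\limsup\phi\,\mathcal N_{\max}\le\varepsilon$, where $\varepsilon$ is their approximation parameter. At the SDP solution, parts (i) and (ii) then bound the worst-case MSE over $\mathcal M_1$ by
$$
\frac\pi2\,\phi^2R^{\rm sdp}\,(1+O(\varepsilon)).
$$
A large certificate $\Gamma_n$ therefore records a real loss of precision.

The weights are what make the bias match. Neighbors with correlation $1-\eta$ receive different treatments with probability of order $\sqrt\eta$, while the relaxation charges only $\eta$. When they do differ, both draws are of order $\sqrt\eta$, so the affected outcomes receive small weights.

**Remark 2** (Nonnegativity is needed). Viviano et al. recommend omitting the optional constraints to save computation. The value of that smaller program need not be attainable. On a ring, $X_{ij}=\cos(2\pi(i-j)/n)$ has $\mathbf 1^\top X\mathbf 1=0$ and gives a value of at most $4\pi^4/n^4$. Yet every experiment has worst-case MSE at least $\bar\psi/(151n)$ even without spillovers, by Lemma A.2 with a diagonal kernel. ∎

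## 4 The price of rounding

We next compare the relaxed value with the best partition, however that partition is computed.

**Theorem 4.1** (Sharp price of rounding). *Let $1\le\xi\le n$.*

*(i) On every network,*
$$
R^{\rm cl}\le C(n/\xi)^{2/5}R^{\rm sq}\le C(n/\xi)^{2/5}R^{\rm sdp}.
$$

*(ii) For every $n$ above an absolute constant, there is a network of maximum degree three on which*
$$
R^{\rm sdp}\le C(\xi/n)^{4/5}\qquad\text{and}\qquad R^{\rm cl}\ge c(\xi/n)^{2/5}.
$$
*On this network the difference in means has worst-case MSE at least $c\phi^2(\xi/n)^{2/5}$ over $\mathcal M_1$, under every distribution of $\mathbf D$.*

See Appendix A.3 for the proof. The network in part (ii) is an expander whose links are stretched into paths. Any balanced assignment cuts a constant fraction of the paths, whereas the relaxed solution rotates slowly along each one.

By part (ii), no better rounding algorithm can keep $\Gamma_n$ bounded. Correlating the assignments across clusters does not help either. The estimator has to change.

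## 5 Optimization over all designs and estimators

### 5.1 Relaxations as minimax risks

A general dissimilarity does not come from a covariance matrix, so we need a second experiment.

**Algorithm 2** (Focal experiment). Given $\delta\in\mathcal D$:

1. Say that distinct units $i,j$ *conflict* if $\delta_{ij}\le1/2$. Let $k_i=\#\{j:\delta_{ij}\le1/2\}$, and list the units by decreasing $k_i$.
2. Mark each unit independently with probability $1/(2k_i)$. A marked unit is *focal* if no earlier unit in conflict with it is marked.
3. For each focal $i$, assign the whole set $\{j:\delta_{ij}\le1/8\}$ by one fair coin. These sets are disjoint by Assumption 2. Assign the remaining units by independent fair coins.
4. Report $\frac2n\sum_iW_is_iY_i$, where $W_i=1\{i\text{ focal}\}/\mathbb P(i\text{ focal})$.

**Theorem 5.1** (Minimax risk). *Let Assumption 2 hold. On every network,*
$$
\frac1{151}\,\phi^2R^{\mathcal D}\le\mathcal R(\mathcal M(\mathcal D))\le512\,\phi^2R^{\mathcal D}.
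$$
*Moreover, Algorithm 2 has worst-case MSE at most $512\,\phi^2R(\delta)$ over $\mathcal M(\mathcal D)$.*

See Appendix A.4 for the proof. We have not optimized the constants. In Examples 2.2 and 2.3, $R^{\mathcal D}$ is a convex program of polynomial size, so an experiment within a constant factor of the minimax risk can be computed in polynomial time.

Together with Remark 1 and Theorem 4.1, the theorem also measures the inefficiency of cluster experiments over $\mathcal M(\mathcal D_{\rm sq})$. The largest ratio, over networks, of their best risk to the minimax risk has order exactly $(n/\xi)^{2/5}$.

**Corollary 5.2** (The original SDP). *On every network,*
$$
R^{\rm sq}\le R^{\rm sdp}\le2(\log n)^2R^{\rm sq}.
$$
*Hence Algorithm 1, run at the SDP solution, is minimax over $\mathcal M(\mathcal D_{\rm sq})$ up to a factor $C(\log n)^2$. On hypercubes with a suitable $\xi$, the ratio $R^{\rm sdp}/R^{\rm sq}$ has order $(\log n)^2$.*

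See Appendix A.5 for the proof.

### 5.2 Endogenous peer effects

The class $\mathcal M(\mathcal D_{\rm sq})$ is large, and one may suspect that its lower bound relies on implausible kernels. The kernels of Example 2.4 already force the same risk, up to logarithms.

**Theorem 5.3** (Diffusing spillovers). *On every network,*
$$
\frac{c\,\phi^2R^{\rm sdp}}{(\log n)^4}\le\mathcal R(\mathcal M_{\rm diff})\le C\phi^2R^{\rm sdp}.
$$

See Appendix A.6 for the proof. The SDP was derived for spillovers between direct neighbors, but its unrounded solution is nearly optimal when spillovers diffuse. The researcher needs the bound $\phi$ and does not need the range $T$.

**Remark 3** (Scope). The lower bounds do not hold for $\mathcal M_1$ alone. If degrees are bounded and spillovers are known to stop at direct neighbors, inverse probability weighting attains MSE of order $1/n$. We do not know whether the power of the logarithm in Theorem 5.3 is sharp. ∎

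## 6 Illustration and practical recommendations

Consider a ring with $n/\xi\ge100$. A partition into $K\ge2$ clusters has $v\ge1/K$ and $b\ge K/n$, and a single cluster has $R=\xi$. Hence $R^{\rm cl}\ge3\cdot2^{-2/3}(\xi/n)^{2/3}$.

For the relaxed experiment take the moving average
$$
Z_i=\sqrt{2/\ell}\,\sum_{k=1}^{\ell-1}\sin(\pi k/\ell)\,\epsilon_{i+k},
$$
with independent standard normal $\epsilon_j$. Then $b=1-\cos(\pi/\ell)$ and $nv=(2/\ell)\cot^2(\pi/(2\ell))$. Table 1 evaluates the leading term $\frac\pi2\xi v+b^2$ from Theorem 3.1.

**Table 1.** Leading-order worst-case MSE on a ring, divided by $\phi^2$.

| $n/\xi$ | Lower bound for any clustering | Relaxed experiment | $\ell$ |
|---|---|---|---|
| $10^2$ | $8.8\times10^{-2}$ | $9.1\times10^{-2}$ | 6 |
| $10^4$ | $4.1\times10^{-3}$ | $2.4\times10^{-3}$ | 15 |
| $10^6$ | $1.9\times10^{-4}$ | $6.0\times10^{-5}$ | 38 |

In practice, we suggest solving the SDP with nonnegativity and computing $\Gamma_n$. If spillovers are small and $\Gamma_n$ exceeds $\pi/2$, Algorithm 1 has the smaller worst-case MSE. The draws $Z_i$ must be stored with the assignments, because the estimator uses them.

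## 7 Conclusions

The causal clustering relaxation describes a feasible experiment, and rounding it can cost a polynomial factor in MSE. Once spillovers may travel beyond direct neighbors, convex relaxations also describe the limits of all experiments. Open questions include variance estimation for the relaxed experiment and the smallest constant that can replace $\pi/2$.

## Appendix A: Proofs

Throughout we write
$$
Y_i=\alpha_i+\beta_is_i+e_i,\qquad \alpha_i=\frac{\mu_i(\mathbf 1)+\mu_i(\mathbf 0)}2,\qquad\beta_i=\frac{\mu_i(\mathbf 1)-\mu_i(\mathbf 0)}2 .
$$
Then $|\alpha_i|+|\beta_i|\le\psi$ and $\tau=\frac2n\sum_i\beta_i$. For $\mu\in\mathcal M(M)$,
$$
|e_i|\le\min\Big\{2\psi,\ \phi\sum_jM_{ij}1\{s_j\ne s_i\}\Big\}.\tag{1}
$$

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $U_1,U_2,V_1,V_2$ be jointly Gaussian and each standard normal, with $\varrho=\operatorname{Corr}(U_1,U_2)\in(-1,1)$. For integrable $g_1,g_2\ge0$,*
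$$
\mathbb E\big[g_1(U_1)g_2(U_2)(1+V_1^2)^2(1+V_2^2)^2\big]\le\frac C{\sqrt{1-\varrho^2}}\int g_1\int g_2 .
$$
*Likewise, $\mathbb E[g_1(U_1)(1+V_1^2)^2]\le C\int g_1$.*

*Proof.* The density of $(U_1,U_2)$ is $e^{-Q/2}/(2\pi\sqrt{1-\varrho^2})$, where $Q$ is the quadratic form of the inverse covariance. Given $(U_1,U_2)$, each $V_a$ is Gaussian with variance at most one and squared mean at most $Q$. The conditional mean of $(1+V_1^2)^2(1+V_2^2)^2$ is therefore at most $C(1+Q)^4$. Since $(1+Q)^4e^{-Q/2}$ is bounded, integration gives the first claim. The second has the same proof. ∎

The next lemma is the source of all our minimax lower bounds.

**Lemma A.2** (Dispersed kernels are hard). *Let $M$ be symmetric with entries in $[0,\theta]$, and let $m=\frac1n\sum_{i,j}M_{ij}>0$, diagonal included. If $n\theta m\le\xi$, then*
$$
\mathcal R(\mathcal M(M))\ge\phi^2m^2/151 .
$$

*Proof.* **The prior.** Let $r_i=\sum_jM_{ij}$ and $N_{ij}=M_{ij}1\{r_i\le r_j\}$. By symmetry, $\sum_{i,j}N_{ij}\ge nm/2$. Draw the following variables independently:

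- $\zeta_j^a\sim N(0,\psi^2/(\theta r_j))$, for $a\in\{0,1\}$ and each $j$ with $r_j>0$;
- $U$, with density $\phi^{-1}\cos^2(\pi u/(2\phi))$ on $[-\phi,\phi]$.

With $f(y)=\psi\sin(y/\psi)$, set
$$
\mu_i(\mathbf d)=(2d_i-1)\,f\Big(\sum_jN_{ij}\big[\zeta_j^{d_i}-U1\{d_j\ne d_i\}\big]\Big).
$$
Since $f$ is 1-Lipschitz and bounded by $\psi$, every draw lies in $\mathcal M(M)$. The estimand is
$$
\tau=\frac1n\sum_i\sum_{a\in\{0,1\}}f\big((N\zeta^a)_i\big).
$$
For $r_i>0$,
$$
\operatorname{Var}\big((N\zeta^a)_i\big)=\psi^2\sum_j\frac{N_{ij}^2}{\theta r_j}\le\psi^2\sum_j\frac{M_{ij}}{r_i}=\psi^2 .
$$
Hence $\mathbb Ef'((N\zeta^a)_i)\ge e^{-1/2}$.

**A direction the data cannot detect.** Condition on the seed, so that the assignment $\mathbf d$ is fixed. Consider the shift
$$
\zeta_j^a\mapsto\zeta_j^a+t\,1\{d_j\ne a\},\qquad U\mapsto U+t .
$$
It leaves every observed outcome, and therefore $\hat\tau$, unchanged. Each $j$ is shifted for exactly one value of $a$, so
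$$
\mathbb E[\partial_t\tau]\ge\frac{e^{-1/2}}n\sum_{i,j}N_{ij}\ge\frac m{2\sqrt e}.
$$
Let $S$ be minus the derivative of the log prior density in this direction. The density of $U$ has Fisher information $\pi^2/\phi^2$, so
$$
\mathbb ES^2=\frac{\theta\sum_jr_j}{\psi^2}+\frac{\pi^2}{\phi^2}\le\frac{4+\pi^2}{\phi^2}.
$$

**Conclusion.** We may assume that $\hat\tau$ is square integrable. The prior density is continuously differentiable and vanishes at $U=\pm\phi$. Integrating by parts along each line in the direction of the shift, on which $\hat\tau$ is constant, gives
$$
\mathbb E[(\tau-\hat\tau)S]=\mathbb E[\partial_t\tau].
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E(\hat\tau-\tau)^2\ge\frac{\phi^2m^2}{4e(4+\pi^2)}\ge\frac{\phi^2m^2}{151}.
$$
Average over the seed. The worst-case risk is at least this average risk. ∎

### A.2 Proof of Theorem 3.1

Since $\mathbb E|Z_i|=\sqrt{2/\pi}$, we have $\hat\tau_X-\tau=E_1+E_2$, where
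$$
E_1=\frac{\sqrt{2\pi}}n\sum_i\big[\alpha_iZ_i+\beta_i(|Z_i|-\mathbb E|Z_i|)\big],\qquad E_2=\frac{\sqrt{2\pi}}n\sum_iZ_ie_i .
$$

**Bias.** The term $E_1$ has mean zero. From $\mathbb E[Z_i\mid Z_j]=X_{ij}Z_j$,
$$
\mathbb E\big[|Z_i|1\{s_i\ne s_j\}\big]=\tfrac12\,\mathbb E\big[|Z_i|-Z_is_j\big]=\frac{1-X_{ij}}{\sqrt{2\pi}} .
$$
By (1), $|\mathbb EE_2|\le\frac\phi n\sum M_{ij}(1-X_{ij})$. For admissible $M$ this is at most $\phi b(X)$, because $(1-X_{ij})_{ij}\in\mathcal D_{\rm sq}$. Equality holds for
$$
\mu_i(\mathbf d)=\frac\phi2\sum_jL_{ij}(2d_j-1),\tag{2}
$$
which lies in $\mathcal M_1$ and has $e_i=-\phi s_i\sum_jL_{ij}1\{s_j\ne s_i\}$. This proves (i).

**Variance of $E_1$.** For smooth $F$ with polynomially bounded gradient, the Gaussian covariance identity states that
$$
\operatorname{Var}F(Z)=\int_0^1\sum_{j,k}X_{jk}\,\mathbb E\big[\partial_jF(Z)\,\partial_kF(Z^t)\big]\,dt,\tag{3}
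$$
where $Z^t=tZ+\sqrt{1-t^2}\,Z'$ and $Z'$ is an independent copy of $Z$. The partial derivatives of $E_1$ are bounded by $\sqrt{2\pi}\,\psi/n$. After smoothing the absolute value, (3) and $X_{jk}\ge0$ give
$$
\operatorname{Var}E_1\le2\pi\psi^2v(X)=\frac\pi2\,\bar\psi\,v(X).\tag{4}
$$

**Variance of $E_2$ in $\mathcal M_1$.** Let $\bar{\mathcal N}_i$ consist of $i$ and its neighbors. Then $e_i$ is a function of $(s_j)_{j\in\bar{\mathcal N}_i}$ bounded by $\phi$. Extend it multilinearly to the solid cube. The extension and its partial derivatives are bounded by $\phi$.

Let $h(z)=\tanh(z/\eta)$, applied coordinatewise, and let $F(Z)=\sum_iZ_ie_i(h(Z))$. Then
$$
|\partial_jF(Z)|\le\phi\Big(1+h'(Z_j)\sum_{i\in\bar{\mathcal N}_j}|Z_i|\Big).
$$
We have $\int h'=2$ and $0\le\operatorname{Corr}(Z_j,Z_k^t)\le t$. Applying Lemma A.1 term by term gives
$$
\mathbb E|\partial_jF(Z)\,\partial_kF(Z^t)|\le\frac{C\phi^2\mathcal N_{\max}^2}{\sqrt{1-t^2}} .
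$$
Insert this in (3) and let $\eta\to0$. By dominated convergence, $\operatorname{Var}E_2\le C\phi^2\mathcal N_{\max}^2v(X)$. Adding the standard deviations of $E_1$ and $E_2$ proves (ii).

**Second moment of $E_2$ without a degree bound.** Expand $\mathbb EE_2^2$ over pairs $(i,k)$. At most $2n^2v(X)$ pairs have $X_{ik}>1/2$. Each has $\mathbb E|Z_ie_iZ_ke_k|\le4\psi^2$, so together they contribute at most $16\pi\psi^2v(X)$.

For the remaining pairs we use the second bound in (1). If $X_{ij}=1$, then $s_i=s_j$ almost surely. Otherwise put $\sigma^2=2(1-X_{ij})$ and $V=(Z_i-Z_j)/\sigma$. The event $s_i\ne s_j$ implies $|Z_i|\le\sigma|V|$, so
$$
|Z_i|1\{s_i\ne s_j\}\le g(Z_i)(1+V^2)^2,\qquad g(u)=\frac{|u|}{(1+u^2/\sigma^2)^2},\qquad\int g=\sigma^2 .
$$
When $0\le X_{ik}\le1/2$, Lemma A.1 therefore yields
$$
\mathbb E\big[|Z_i|1\{s_i\ne s_j\}\,|Z_k|1\{s_k\ne s_l\}\big]\le C(1-X_{ij})(1-X_{kl}).
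$$
Multiply by $2\pi\phi^2M_{ij}M_{kl}/n^2$ and sum. By admissibility, these pairs contribute at most $C\phi^2b(X)^2$. Together with (4), this proves (iii). ∎

### A.3 Proof of Theorem 4.1

**Upper bound: a modified metric.** Fix $\delta\in\mathcal D_{\rm sq}$, so that $\rho=\sqrt\delta$ is a pseudometric. Set
$$
r=\frac1{25},\qquad S_i=\sum_j(1-\delta_{ij})_+,\qquad k_i=\#\{j:\rho(i,j)\le r\}.
$$
At most $4S_i/3$ units are within $\rho$-distance $1/2$ of $i$. Give each pair of units the length
$$
\lambda(i,j)=\rho(i,j)\min\Big\{1,\ \frac{8\min(k_i,k_j)\,\rho(i,j)}r\Big\},
$$
and let $\tilde\rho$ be the resulting shortest-path pseudometric. We claim that
$$
\tilde\rho\le\rho\le2\tilde\rho+r/4.\tag{5}
$$

The first inequality is immediate. For the second, consider a simple path $x_0,\dots,x_t$ on which $x_t$ is the first point at $\rho$-distance more than $r/4$ from $x_0$. Its $\lambda$-length is at least $\rho(x_0,x_t)/2$, by the following two cases.

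- Suppose the last step has $\rho>r/2$. Then $\lambda=\rho$ on that step, and $\rho(x_0,x_t)$ is at most twice its length.
- Otherwise all the points are within $r$ of one another, so each has $k\ge t$. Steps with $\rho\ge r/(8t)$ then have $\lambda=\rho$. The other steps have total $\rho$-length below $r/8<\rho(x_0,x_t)/2$.

Every simple path splits into such segments and a final piece whose endpoints are within $r/4$. This proves (5).

**Upper bound: the partition.** Draw $T$ uniformly on $[2r,3r]$, and independently order the units uniformly at random. Assign each unit to the first unit in this order within $\tilde\rho$-distance $T$ of it. By (5), each cluster has $\rho$-diameter at most $12.25\,r<1/2$. The resulting partition $\mathcal C$ therefore satisfies $v(\mathcal C)\le\frac43v(\delta)$.

Fix $i,j$ with $\tilde\rho(i,j)\le r$. Rank the potential centers by their $\tilde\rho$-distance to $\{i,j\}$. The pair is separated only if the first center to reach one of them misses the other. For the center of rank $q$ this requires two independent events. First, $T$ must lie in an interval of length at most $\tilde\rho(i,j)$. Second, the center must precede all $q-1$ centers of smaller rank. The probability is at most $\tilde\rho(i,j)/(rq)$.

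A center within distance $r$ of the pair reaches both units, so only ranks $q>k_i$ matter. A center that reaches either unit is within $4r$ of $i$, so (5) gives $q\le4S_i/3$. Summing over $q$,
$$
\mathbb P(i,j\text{ separated})\le\frac{\tilde\rho(i,j)}r\Big(1+\log\frac{4S_i}{3k_i}\Big).
$$
This also holds trivially when $\tilde\rho(i,j)>r$. Since $\min\{1,x\}\le x^{1/5}$, we have $\tilde\rho(i,j)\le Ck_i^{1/5}\delta_{ij}^{3/5}$. Since $1+\log x\le5x^{1/5}$, we obtain
$$
\mathbb P(i,j\text{ separated})\le CS_i^{1/5}\delta_{ij}^{3/5}.
$$
The rows of $L$ sum to at most one, so Hölder's inequality gives
$$
\mathbb E\,b(\mathcal C)\le C\,(nv(\delta))^{1/5}\,b(\delta)^{3/5}.
$$
Some realization of $\mathcal C$ therefore satisfies
$$
b(\mathcal C)^2\le C(n/\xi)^{2/5}\big(\xi v(\delta)\big)^{2/5}\big(b(\delta)^2\big)^{3/5}\le C(n/\xi)^{2/5}R(\delta).
$$
Adding $\xi v(\mathcal C)$ and taking the infimum over $\delta$ proves (i).

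**Lower bound: the network.** There is an absolute $h_0>0$ with the following property. For every even $q\ge4$, some 3-regular graph on $q$ vertices has at least $h_0|S|$ edges leaving each set $S$ of at most $q/2$ vertices. This follows from Bollobás (1988) for large $q$, and any connected cubic graph serves for small $q$.

Take $\ell=\lceil(n/\xi)^{1/5}\rceil$ and $q=2\lfloor n/(3\ell)\rfloor$. Replace each edge of this graph by a path with between $\ell$ and $2\ell$ links. The number of units can be any integer from $q(3\ell-1)/2$ to $q(6\ell-1)/2$. For large $n$ this range contains $n$.

**The relaxed value.** Attach orthonormal vectors $w_a$ to the original vertices. To the unit at position $k$ on a path of length $\ell'$ from $a$ to $a'$, attach
$$
\cos\Big(\frac{\pi k}{2\ell'}\Big)w_a+\sin\Big(\frac{\pi k}{2\ell'}\Big)w_{a'} .
$$
The Gram matrix $X$ lies in $\mathcal X$. Each row has at most $15\ell$ nonzero entries, and $1-X_{ij}\le\pi^2/(8\ell^2)$ on every link. Hence
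$$
R^{\rm sdp}\le\frac{15\xi\ell}n+\frac2{\ell^4}\le C(\xi/n)^{4/5}.
$$

**Every assignment is unbalanced or cuts many links.** For $s\in\{-1,1\}^n$, let $\bar s$ be its mean and let $\operatorname{cut}(s)=\frac1n\sum L_{ij}1\{s_i\ne s_j\}$. Suppose $|\bar s|\le1/2$ and $k$ links are cut.

At most $k$ paths contain both signs, so one of the signs is taken by at most $k/h_0$ original vertices. Every unit with that sign lies on a mixed path or on a path ending at one of those vertices. Thus
$$
n/4\le(k+3k/h_0)(2\ell+1).
$$
As $\operatorname{cut}(s)\ge2k/(3n)$, we conclude that every $s\in\{-1,1\}^n$ satisfies
$$
\bar s^2+4\operatorname{cut}(s)^2\ge c/\ell^2.\tag{6}
$$

Under a cluster experiment, $\mathbb E\bar s^2=v(\mathcal C)$ and $\operatorname{cut}(s)\le b(\mathcal C)$. Since $\xi\ge1$, (6) gives $R^{\rm cl}\ge c/\ell^2$.

Finally, the difference in means has error $2\psi\bar s$ when $\mu\equiv\psi$, and error $-2\phi\operatorname{cut}(s)$ under (2). By (6), the two MSEs sum to at least $c\phi^2/\ell^2$ under any design. This proves (ii). ∎

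### A.4 Proof of Theorem 5.1

**Upper bound: the weights.** Let $p_i=1/(2k_i)$, and let $P_i$ be the set of earlier units in conflict with $i$. The ordering gives $\sum_{j\in P_i}p_j\le1/2$. Hence $\mathbb P(i\text{ focal})\ge1/(4k_i)$ and $\mathbb EW_i^2\le4k_i$.

If $i$ and $l$ conflict, then $W_iW_l=0$ and their covariance is $-1$. If they are distinct and do not conflict, then
$$
0\le\operatorname{Cov}(W_i,W_l)=\prod_{j\in P_i\cap P_l}(1-p_j)^{-1}-1\le2\sum_{j\in P_i\cap P_l}p_j .
$$
A given $j$ appears for at most $k_j^2$ pairs. Using $\sum_ik_i\le2n^2v(\delta)$, we get
$$
\sum_{i,l}|\operatorname{Cov}(W_i,W_l)|\le6\sum_ik_i\le12n^2v(\delta).\tag{7}
$$

**Upper bound: the error.** The error of Algorithm 2 is
$$
\frac2n\sum_iW_is_i\alpha_i+\frac2n\sum_i(W_i-1)\beta_i+\frac2n\sum_iW_is_ie_i .
$$
Given the marks, the focal signs are independent and fair. The first two sums are therefore orthogonal. Their second moments are at most $32\psi^2v(\delta)$ and $48\psi^2v(\delta)$.

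If $i$ is focal, then
$$
|e_i|\le\bar e_i:=\min\Big\{2\psi,\ \phi\sum_jM_{ij}1\{\delta_{ij}>1/8\}\Big\}.
$$
Admissibility gives $\frac1n\sum_i\bar e_i\le8\phi b(\delta)$. By (7), the third sum has second moment at most
$$
\frac4{n^2}\,\mathbb E\Big(\sum_iW_i\bar e_i\Big)^2\le256\phi^2b(\delta)^2+192\psi^2v(\delta).
$$
The MSE is thus at most $136\bar\psi v(\delta)+512\phi^2b(\delta)^2\le512\phi^2R(\delta)$.

**Lower bound: duality.** For $\theta>0$, let $m(\theta)$ be the largest value of $\frac1n\sum M_{ij}$ over admissible symmetric $M$ with entries in $[0,\theta]$. Because $\mathcal D$ is a cone,
$$
m(\theta)=\max_{M}\ \inf_{\delta\in\mathcal D}\Big\{b(\delta)+\frac1n\sum_{i,j}M_{ij}(1-\delta_{ij})\Big\},
$$
where $M$ now ranges over all symmetric matrices with entries in $[0,\theta]$. Both sets are convex, the set of $M$ is compact, and the objective is affine in each argument. The minimax theorem (Sion, 1958) therefore permits exchanging the two operations:
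$$
m(\theta)=\inf_{\delta\in\mathcal D}\big\{b(\delta)+n\theta v(\delta)\big\}.\tag{8}
$$
In particular $m$ is concave, hence continuous on $(0,\infty)$, and $\theta\le m(\theta)\le n\theta$. We can choose $\theta$ with $n\theta m(\theta)=\xi$. Write $m=m(\theta)$.

By (8), for each $m'>m$ there is $\delta\in\mathcal D$ with $b(\delta)+n\theta v(\delta)\le m'$. For this $\delta$,
$$
R(\delta)=m\,n\theta v(\delta)+b(\delta)^2\le(m')^2 .
$$
Hence $R^{\mathcal D}\le m^2$. Apply Lemma A.2 to the maximizing kernel, which is admissible. This gives $\mathcal R(\mathcal M(\mathcal D))\ge\phi^2R^{\mathcal D}/151$. ∎

### A.5 Proof of Corollary 5.2

Given $\delta\in\mathcal D_{\rm sq}$, set $X_{ij}=n^{-\delta_{ij}}$. This is a Gaussian kernel matrix, so $X\in\mathcal X$. We have $1-X_{ij}\le\delta_{ij}\log n$, and convexity gives $X_{ij}\le(1-\delta_{ij})_++1/n$. Since $v(\delta)\ge1/n$, it follows that $R(X)\le2(\log n)^2R(\delta)$. The claim about Algorithm 1 then follows from Theorems 3.1 and 5.1.

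For sharpness take the hypercube $\{0,1\}^q$, with $q$ large and $\xi=e^{q/8}/q^2$. Let $\delta$ be $4/q$ times the Hamming distance. Then $b(\delta)=4/q$, and $v(\delta)\le e^{-q/8}$ by Hoeffding's inequality. Thus $R^{\rm sq}\le17/q^2$.

Now let $X\in\mathcal X$. For each $S\subseteq\{1,\dots,q\}$ set $a_S=\chi_S^\top X\chi_S/n^2$, where $\chi_S$ is the parity function. Then
$$
0\le a_S\le v(X),\qquad\sum_Sa_S=1,\qquad b(X)=\frac2q\sum_S|S|\,a_S .
$$
If $R(X)\le1$, then $v(X)\le q^2e^{-q/8}$. At most $e^{0.06q}$ sets have $|S|\le q/100$, so these sets carry total mass at most $1/2$. Hence $b(X)\ge1/100$, and $R^{\rm sdp}\ge10^{-4}$. ∎

### A.6 Proof of Theorem 5.3

The upper bound follows from Theorem 3.1(iii). For the lower bound we build a feasible $X$ from the kernels $G_T$.

**Choice of scale.** For $\theta>0$ let $\mathcal T=\{2^{-k}/\theta:1\le k\le\lceil\log_2(4n)\rceil\}$, and define
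$$
u_T(i)=\sum_j\min\{G_T(i,j),T\theta\}\in[0,1],\qquad m(\theta)=\max_{T\in\mathcal T}\frac1{2Tn}\sum_iu_{2T}(i).
$$
The function $m$ is continuous and lies between $\theta$ and $n\theta$. Choose $\theta$ with $n\theta m(\theta)=\xi$, and write $m=m(\theta)$. At the maximizing $T$, apply Lemma A.2 to $M_{ij}=\min\{G_{2T}(i,j)/(2T),\theta\}$. This gives $\mathcal R(\mathcal M_{\rm diff})\ge\phi^2m^2/151$. It remains to prove that
$$
R^{\rm sdp}\le C(\log n)^4m^2.\tag{9}
$$

**The vectors.** Define $h_T(i)\in\mathbb R^n$ and $y_i$ by
$$
h_T(i)_j=\Big(\sqrt{G_T(i,j)}-\sqrt{T\theta}\Big)_+,\qquad y_i=\bigoplus_{T\in\mathcal T}u_{2T}(i)\,h_T(i).
$$
By the triangle inequality, $1-\sqrt{u_T(i)}\le\|h_T(i)\|\le1$. We have $u_T(i)\le1/4$ at the smallest scale and $u_{1/\theta}(i)=1$. So for each $i$ some $T\in\mathcal T$ has $u_T(i)\le1/4<u_{2T}(i)$, and therefore $\|y_i\|\ge1/8$.

Let $X\in\mathcal X$ be the Gram matrix of the vectors $x_i=y_i/\|y_i\|$. Then $\|x_i-x_k\|\le8\|y_i-y_k\|$, and $0\le x_i\le8y_i$ coordinatewise.

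**A positivity property.** Fix $T\in\mathcal T$, and abbreviate $u=u_{2T}$, $h_i=h_T(i)$ and $G=G_T$. With $a_{ik}=(L_{ik}+L_{ki})/2$ we have $(\Lambda f)_i=\sum_ka_{ik}(f_i-f_k)$.

The inequality $(I+2T\Lambda)f\ge0$ holds for the columns of $G_{2T}$ and for nonnegative constants. It is preserved by sums and by coordinatewise minima, so it holds for $u$. Consequently
$$
w:=(\Lambda+T^{-1}I)u\ge0,\qquad\sum_iw_i=\frac1T\sum_iu_i\le2nm.\tag{10}
$$

**The bias term.** Let $\Psi_i=-\sum_jG_{ij}\log G_{ij}\in[0,\log n]$. Sums over $j$ run over the connected component of $i$, where $G_{ij}>0$. Squared Hellinger distance is at most relative entropy, so
$$
\begin{aligned}
\sum_ka_{ik}\|h_i-h_k\|^2
&\le\sum_ka_{ik}\sum_jG_{kj}\log\frac{G_{kj}}{G_{ij}}\\
&=(\Lambda\Psi)_i+\sum_j(\Lambda G)_{ij}\log G_{ij}\\
&\le(\Lambda\Psi)_i+\Psi_i/T .
\end{aligned}
$$
The last step uses $\Lambda G=(I-G)/T$ and $G_{ii}\le1$. Multiply by $u_i$, sum over $i$, and use (10):
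$$
\sum_{i,k}a_{ik}u_i\|h_i-h_k\|^2\le w^\top\Psi\le2nm\log n .
$$
Also $u^\top\Lambda u\le w^\top u\le2nm$. Since
$$
\|u_ih_i-u_kh_k\|^2\le2(u_i-u_k)^2+2u_i\|h_i-h_k\|^2,
$$
each scale contributes at most $8nm+4nm\log n$ to $\sum a_{ik}\|y_i-y_k\|^2$. There are $O(\log n)$ scales, so
$$
b(X)=\frac1{2n}\sum_{i,k}a_{ik}\|x_i-x_k\|^2\le C(\log n)^2m .
$$

**The variance term.** Each column of $G$ sums to one. For each $j$, at most $1/(T\theta)$ units $i$ therefore have $(h_i)_j>0$. By the Cauchy–Schwarz inequality and (10),
$$
\Big\|\sum_iu_ih_i\Big\|^2\le\frac1{T\theta}\sum_iu_i^2\|h_i\|^2\le\frac{2nm}\theta .
$$
Summing over scales and using $\xi=n\theta m$,
$$
\xi v(X)\le\frac{64\xi}{n^2}\Big\|\sum_iy_i\Big\|^2\le C(\log n)\,m^2 .
$$
Together with the bound on $b(X)$, this proves (9). ∎
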